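\documentclass{article}

\usepackage{times}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Lossless Completion of EFX Allocations Is Guaranteed\\ Exactly for Consecutive Marginal Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study \emph{envy-freeness up to any item} (EFX) for valuations, not necessarily additive, whose marginal values lie in a given set $D\subseteq\mathbb{R}_{\ge0}$.
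\citet{BSY23} proved that EFX allocations exist for $D=\{0,1\}$. Their algorithm turns any partial EFX allocation into a complete one without lowering anyone's value.
We determine all the sets $D$ for which such a completion is always possible: they are the subsets of $\{k\delta,(k+1)\delta\}$, where $k\geq0$ is an integer and $\delta>0$.
For these sets, such as $\{1,2\}$ and $\{2,3\}$, a complete EFX allocation exists for any number of agents and can be computed in polynomial time.
For every other $D$, we prove three lower bounds.
With two agents and $m$ items, allocating the last item while keeping EFX can cost an agent $\Omega(m)$ in value.
With two agents, deciding whether a completion without loss exists takes $2^{\Omega(m)}$ value queries.
With $n$ agents, preserving the value of a single designated agent can force $\lfloor (n-6)/4\rfloor$ items to remain unallocated.
\end{abstract}

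\section{Introduction}
\emph{Fair division} asks how resources should be shared among agents with different preferences.
When the items are indivisible, envy cannot always be avoided.
One of the strongest relaxations of envy-freeness is \emph{envy-freeness up to any item} (EFX), introduced by \citet{CKMPSW19}: an agent may envy another agent's bundle, but not any proper subset of it.

EFX allocations need not exist for general monotone valuations \citep{AMM26}.
They do exist when every marginal value is $0$ or $1$.
\citet{BEF21} showed this for submodular valuations, and \citet{BSY23} removed the submodularity assumption.
The latter result is unusual, as it allows any number of agents and arbitrary complementarities. It restricts only the \emph{set of marginal values}.
We ask how far this set can be changed.

The algorithm of \citet{BSY23} gives more than existence.
It can be started from any partial EFX allocation, and it ends with a complete EFX allocation in which no agent is worse off.
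We call this a \emph{lossless completion}.
It implies that any welfare or share guarantee that EFX can achieve by discarding items can also be achieved without discarding any.
For general valuations, the procedure of \citet{CKMS21} also hurts no agent, but it may stop with $n-1$ items unallocated, where $n$ is the number of agents.

A third marginal value can rule out a lossless completion.
For example, take two agents and five items $p_1,p_1',p_2,p_2',y$, and let the value of agent $i$ be the sum of two terms:
\begin{itemize}
    \item she gets $1$ if she holds both $p_i$ and $p_i'$;
    \item she gets $2$ if she holds both $p_{3-i}$ and $y$.
\end{itemize}
All the marginal values lie in $\{0,1,2\}$.
Giving $\{p_i,p_i'\}$ to each agent $i$ is envy-free, and both agents have positive values only if they hold these pairs.
However, whichever of the two bundles receives $y$, the other agent envies a proper subset of it.

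This example uses items of marginal value zero, and the loss in it is a single unit.
It says nothing about sets such as $\{1,2\}$, $\{1,3\}$ or $\{100,101,102\}$.
It also leaves open whether a small loss, or a few unallocated items, would always be enough.

\subsection{Our Results}
We call the set $D\subseteq\mathbb{R}_{\geq0}$ of permitted marginal values the \emph{domain}. It is \emph{consecutive} if $D\subseteq\{k\delta,(k+1)\delta\}$ for some integer $k\ge0$ and some $\delta>0$.
We prove that a lossless completion is guaranteed if and only if the domain is consecutive (Theorem~\ref{thm:main}).
For instance, it is guaranteed for $\{1,2\}$ and $\{2,3\}$, but not for $\{3,5\}$, whose ratio lies between theirs.

For the positive direction, we show that the argument of \citet{BSY23} extends to consecutive domains, even if $k$ and $\delta$ differ among the agents (Theorem~\ref{thm:pos}).
This gives complete EFX allocations in polynomial time for any number of such agents.

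Our main contribution is the converse. For \emph{every} domain that is not consecutive, we prove the following, where the constants hidden in $\Omega(\cdot)$ depend on the domain.
\begin{itemize}
    \item \textbf{The loss can be linear in the number of items} (Theorem~\ref{thm:two}).
    There is a two-agent instance with $m$ items and an envy-free allocation of all but one of them, such that every complete EFX allocation lowers the value of some agent by $\Omega(m)$.
    For $D=\{0,1,2\}$, both agents start with value at least $(m-1)/4$, and one of them ends with at most $4$.
    \item \textbf{Recognizing the good cases is hard} (Theorem~\ref{thm:query}).
    With two agents, deciding whether a lossless completion exists takes $2^{\Omega(m)}$ value queries.
    \item \textbf{Linearly many items can be stuck} (Theorems~\ref{thm:many} and~\ref{thm:zero}).
    Suppose that only one designated agent must keep her value, while all the others may be hurt arbitrarily.
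    Then $\lfloor(n-6)/4\rfloor$ items may still have to remain unallocated.
    If $0\in D$, this bound becomes $n-2$. If $0\in D$ and all agents must keep their values, it becomes $n-1$, which is exactly the upper bound for arbitrary monotone valuations.
\end{itemize}
Thus, as a function of $n$, the worst-case number of items that must be left out to avoid a loss is either $0$ or $\Theta(n)$.

Our lower bounds use non-additive valuations, and they concern completion rather than existence.
In particular, we do not decide whether complete EFX allocations always exist for $D=\{0,1,2\}$.
We do show that, outside consecutive domains, no procedure that starts from an arbitrary partial EFX allocation and makes Pareto or lexicographic progress can guarantee even $o(n)$ unallocated items.

\subsection{Related Work}
The work closest to our positive result is \citet{BSY23}. Our algorithm is a streamlined form of theirs, which in turn uses the minimal envied subsets of \citet{CKMS21}.
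The new ingredient is the observation that their pre-envy property holds for all consecutive domains.
EFX allocations are also known to exist for additive valuations with two possible item values \citep{ABFHV21}, and for leveled valuations, where larger bundles are always better \citep{CC25}.
Valuations with marginals in $\{k,k+1\}$ need be neither additive nor leveled.

The closest earlier lower bounds are two additive instances, each with one unallocated item.
\citet{CGM20} gave a partial EFX allocation for three agents that no complete EFX allocation Pareto dominates, and used it to refute a conjecture of \citet{CGH19} on Nash welfare.
\citet{CGMMM21} gave a four-agent instance in which lexicographic progress is impossible as well.
To our knowledge, no such barrier with linearly many unallocated items was known, nor any classification by marginal values.
On the positive side, \citet{BCFF22} reduced the number of unallocated items to $n-2$ by Pareto improvements, for a class containing the additive valuations, and \citet{Mah24} proved the bound $n-2$ for all monotone valuations.
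Theorem~\ref{thm:zero} shows that the former approach does not extend to marginals in $\{0,1,2\}$.

Two of our constructions are related to the counterexample of \citet{AMM26}.
In their instance, one agent's bundle forces the others onto particular pairs, after which one item has no place. We use this forcing idea in Section~\ref{sec:many}.
Their \emph{critical conflicts}, in which two agents reject each other's fair divisions, resemble the conflict in Section~\ref{sec:two}.
Our task is to create these effects with prescribed marginal values and to make them arbitrarily large.
Finally, \citet{PR20} proved an exponential query lower bound for \emph{finding} an EFX allocation for two agents with identical submodular valuations.
Theorem~\ref{thm:query} concerns a different problem and needs at most three marginal values.

\section{Preliminaries}
There are a set $N$ of $n$ agents and a set $M$ of $m$ items.
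Agent $i$ has a valuation $v_i:2^M\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$, which algorithms access through value queries.
We write $S+g$ for $S\cup\{g\}$, $S-g$ for $S\setminus\{g\}$, and $\ind{\cdot}$ for the indicator of a condition.
A \emph{domain} is a nonempty set $D\subseteq\mathbb{R}_{\ge0}$.
We call $v$ a \emph{$D$-valuation} if $v(S+g)-v(S)\in D$ for all $S\subseteq M$ and $g\notin S$.
Such a valuation is monotone.

An \emph{allocation} $\cA=(A_i)_{i\in N}$ is a tuple of disjoint bundles, and $P$ denotes the set of its unallocated items.
The allocation is \emph{complete} if $P=\emptyset$. Allocations may be partial unless we say otherwise.

\begin{definition}[Strong Envy and EFX]
Given an allocation $\cA$, agent $i$ \textbf{envies} a set $S$ if $v_i(S)>v_i(A_i)$. She \textbf{strongly envies} $S$ if she envies $S-g$ for some $g\in S$.
The allocation is \textbf{envy-free} if no agent envies any of its bundles, and \textbf{EFX} if no agent strongly envies any of its bundles.
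\end{definition}

As in \citet{BSY23}, the removed item may have marginal value zero.

\begin{definition}[Lossless Completion]
An allocation $\cB$ \textbf{dominates} $\cA$ if $v_i(B_i)\ge v_i(A_i)$ for all $i\in N$.
A \textbf{lossless completion} of $\cA$ is a complete EFX allocation that dominates $\cA$.
\end{definition}

We do not require $A_i\subseteq B_i$. The items may be redistributed freely.

\subsection{Consecutive Domains and Pre-Envy}
\begin{definition}[Consecutive Domain]
A domain $D$ is \textbf{consecutive} if $D\subseteq\{k\delta,(k+1)\delta\}$ for some integer $k\geq0$ and real $\delta>0$.
A valuation is consecutive if it is a $D$-valuation for some consecutive $D$.
\end{definition}

\citet{BSY23} say that an agent \emph{pre-envies} a bundle if she values it exactly as much as her own.
They use the fact that, for binary valuations, adding an item can create envy only toward a pre-envied bundle.
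This is false for marginals in $\{1,2\}$, but it remains true for \emph{strong} envy.

\begin{proposition}\label{prop:pre}
Let $v_i$ be consecutive and $g\notin S$. If agent $i$ strongly envies $S+g$, then $v_i(S)\geq v_i(A_i)$.
\end{proposition}
\begin{proof}
Let the marginals of $v_i$ lie in $\{k\delta,(k+1)\delta\}$, and suppose that $i$ envies $S+g-g'$, where $g'\in S+g$.
All the values of $v_i$ are multiples of $\delta$, so
\[
v_i(A_i)+\delta\le v_i(S+g-g')\le v_i(S+g)-k\delta\le v_i(S)+\delta. \qedhere
\]
\end{proof}

\subsection{Other Domains}
The next proposition lets us treat all the remaining domains together.

\begin{proposition}\label{prop:normal}
Let $D$ be a domain that is not consecutive. After multiplying $D$ by a positive constant, there are numbers $a<c<b$ with $a,b\in D$ and $b=a+1$, such that one of the following holds.
\begin{itemize}
    \item[] \textbf{Case I:} $a$ is an integer and $c\in D$.
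    \item[] \textbf{Case II:} $a$ is not an integer and $c=\lceil a\rceil$.
\end{itemize}
If $0\in D$, we may take $a=0$.
\end{proposition}
\begin{proof}
Singletons are consecutive, so $|D|\ge2$.
Choose $a<b$ in $D$, with $a=0$ if $0\in D$, and with an element of $D$ strictly between them if $|D|\geq3$. Scale so that $b-a=1$.
If $a$ is not an integer, we are in Case II.
Otherwise $D\neq\{a,b\}$, since $D$ is not consecutive, and we are in Case I.
\end{proof}

Scaling affects neither EFX nor domination. Whenever $D$ is not consecutive, we assume that it has been scaled in this way, and $a,b,c$ denote these numbers.

\section{Existence of Lossless Completions}
Our main result is the following characterization.

\begin{theorem}\label{thm:main}
For a domain $D$, the following are equivalent, where all the valuations range over $D$-valuations.
\begin{itemize}
    \item[(a)] $D$ is consecutive.
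    \item[(b)] For any number of agents, every EFX allocation has a lossless completion.
    \item[(c)] There is a function $f(m)=o(m)$ such that, for two agents and every EFX allocation $\cA$, some complete EFX allocation $\cB$ has $v_i(B_i)\geq v_i(A_i)-f(m)$ for both agents.
    \item[(d)] There is a function $f(n)=o(n)$ such that, for every EFX allocation $\cA$ among $n$ agents and every agent $i$, some EFX allocation $\cB$ with $v_i(B_i)\geq v_i(A_i)$ leaves at most $f(n)$ items unallocated.
\end{itemize}
\end{theorem}

Clearly, (b) implies (c) and (d).
Theorem~\ref{thm:two} will show that (c) implies (a), and Theorem~\ref{thm:many} that (d) implies (a).
In this section, we prove that (a) implies (b).

\begin{theorem}\label{thm:pos}
Suppose that every agent has a consecutive valuation, possibly with her own $k$ and $\delta$.
Then every EFX allocation has a lossless completion, which can be computed with a number of value queries and comparisons polynomial in $n$ and $m$.
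In particular, a complete EFX allocation exists.
\end{theorem}

\subsection{The Algorithm}
Call a set \emph{minimal envied} if some agent envies it and no agent strongly envies it.
Starting from any envied set, we can find a minimal envied subset by deleting items one at a time, as long as the set stays envied.

\begin{algorithm}[H]
\caption{Lossless completion for consecutive valuations}\label{alg:main}
\KwIn{an EFX allocation $\cA$}
\While{some item $g$ is unallocated}{
  \eIf{there is $j\in N$ such that no agent strongly envies $A_j+g$}{
    $A_j\leftarrow A_j+g$\tcp*{addition}
  }{
    For each $j\in N$, find a minimal envied set $S_j\subsetneq A_j+g$ and an agent $\pi(j)$ who envies it\;
    Find a cycle $C$ of the map $\pi:N\to N$, and choose $s\in C$\;
    Simultaneously give $S_s$ to $\pi(s)$, and $A_j$ to $\pi(j)$ for all $j\in C-s$\tcp*{rotation}
  }
}
\Return{$\cA$}
\end{algorithm}

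In a rotation, the agents of $C$ give up their old bundles, and the items of $(A_s+g)\setminus S_s$ are left unallocated. The cycle may consist of one agent.

\subsection{Proof of Theorem~\ref{thm:pos}}
An addition clearly preserves EFX and hurts no agent.
Consider a rotation.
Agent $\pi(j)$ strongly envies $A_j+g$, so Proposition~\ref{prop:pre} gives $v_{\pi(j)}(A_j)\ge v_{\pi(j)}(A_{\pi(j)})$.
Hence no agent is hurt, and $\pi(s)$ is strictly better off.
Every new bundle is either an old bundle or $S_s$. No agent strongly envied any of these sets before the rotation, so no agent does afterwards.

Each valuation has the form $\delta(k|S|+u(S))$ with $u(S)\in\{0,\dots,m\}$, so it takes at most $(m+1)^2$ values.
There are therefore at most $n(m+1)^2$ rotations, and at most $m$ additions occur in a row.
Each iteration uses polynomially many queries and comparisons.
For existence, start from the empty allocation. \qed

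\section{Lower Bounds for Two Agents}\label{sec:two}
Two agents always have a complete EFX allocation \citep{PR20}.
We show that every such allocation can be far worse, for one of them, than an allocation that omits one item.

\begin{theorem}\label{thm:two}
Let $D$ be a domain that is not consecutive, and let $L\geq b$ be an integer. There is an instance with two $D$-valuations and at most $8L+1$ items in which
\begin{enumerate}
    \item some envy-free allocation of all but one item gives both agents value at least $4aL+L$, and
    \item every complete EFX allocation gives some agent value at most $4aL+2b$.
\end{enumerate}
\end{theorem}

For a bounded domain, all the values are $O(m)$, so this loss has the largest possible order.

\begin{theorem}\label{thm:query}
Let $D$ be a domain that is not consecutive.
Given two $D$-valuations and an envy-free allocation of all but one item, deciding whether it has a lossless completion requires $2^{\Omega(m)}$ value queries, even for randomized algorithms with error probability $1/3$.
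\end{theorem}

\subsection{The Construction}
There are two main types of items. Agent $1$ likes bundles that are concentrated on one type, and agent $2$ likes balanced bundles.
Nevertheless, in the divisions that matter, the two agents agree on the \emph{difference} between the values of the two bundles.
We make this difference exceed $a$, so that the better bundle cannot contain an item of marginal value $a$ to the envious agent.

Fix an integer $r\geq0$. Theorem~\ref{thm:two} uses only $r=0$.
There are disjoint sets of items $X,Y,Z$ with $|X|=|Y|=4L$ and $|Z|=2r$.
In Case I, there is one more item $e$, and we put $t=0$.
In Case II, there is no item $e$, and we put $t=c$.
In both cases, $t$ is an integer with $0\le t<2L$.

A bundle $S$ has \emph{type} $(x,y,z)$ if it contains $x$, $y$ and $z$ items of $X$, $Y$ and $Z$, respectively. Define
\[
v_i(S)=a(x+y+z)+u_i(x,y)+\max\{z-r,0\}+c\cdot\ind{e\in S},
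\]
where
\[
u_1(x,y)=\max\{x+t-2L,\;y-2L,\;0\},\qquad u_2(x,y)=\min\{x,\;y+t\}.
\]
The item $e$ has marginal value $c$, and every other marginal value is $a$ or $a+1$.
Hence both functions are $D$-valuations.

Put $V=4aL+L+ar$.
Split the items into a bundle $T$ of type $(3L,L,r)$, which contains $e$ in Case I, and a bundle $T'$ of type $(L,3L,r)$. Then
\begin{equation}\label{eq:split}
v_i(T)=V+c\quad\text{and}\quad v_i(T')=V\qquad\text{for } i=1,2.
\end{equation}
Let $A_1$ be $T$ without one item of $Y$, and let $A_2=T'$.
The omitted item has marginal value $a$ for agent $1$ and $b$ for agent $2$, so
\[
v_1(A_1)=V+c-a>V,\qquad v_2(A_1)=V+c-b<V.
\]
Thus $\cA=(A_1,A_2)$ is envy-free and gives both agents at least $V$.

\begin{lemma}\label{lem:two}
In every complete EFX allocation, some agent has value at most $4aL+2b(r+1)$.
\end{lemma}

\subsection{Proofs of Theorems~\ref{thm:two} and~\ref{thm:query}}
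\noindent\textbf{Proof of Lemma~\ref{lem:two}:}
Let $\cB$ be a complete EFX allocation.
If $u_1$ vanishes on $B_1$, then $B_1$ contains at most $2L$ items of each of $X$ and $Y$. Hence $v_1(B_1)\le 4aL+(a+b)r+c$, and we are done.

Otherwise, let $\tilde u_1(x,y)=\max\{x+t,y\}-2L$ and $\tilde u_2=u_2$, and define $\tilde v_i$ like $v_i$, with $\tilde u_i$ in place of $u_i$.
We have $\tilde v_i\le v_i$ everywhere and $\tilde v_i(B_i)=v_i(B_i)$.
Therefore $\cB$ satisfies the EFX inequalities for $\tilde v_1$ and $\tilde v_2$ as well. The marginal values of these functions lie in $[a,b]$.

Name the two bundles $S$ and $S'$ so that $S$ has type $(x,y,z)$ with $d:=x-y\geq0$.
Then $S'$ has type $(4L-x,4L-y,2r-z)$, and
\begin{equation}\label{eq:four}
\begin{aligned}
\tilde u_1(S)&=x+t-2L, &\qquad \tilde u_1(S')&=2L-x+\max\{d,t\},\\
\tilde u_2(S)&=y+\min\{d,t\}, & \tilde u_2(S')&=4L-x.
\end{aligned}
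\end{equation}
For both agents, this gives $\tilde u_i(S)-\tilde u_i(S')=x+y-4L+\min\{d,t\}$.
Consequently, with $s=x+y+z-4L-r$, the difference
\[
\Delta:=\tilde v_i(S)-\tilde v_i(S')=(a+b)s+\min\{d,t\}+c\bigl(\ind{e\in S}-\ind{e\in S'}\bigr)
\]
does not depend on $i$.
If $\Delta\neq0$, the holder of the worse bundle envies by $|\Delta|$. Thus EFX implies $|\Delta|\le b$.

It now suffices to find an agent $i$ with
\begin{equation}\label{eq:sum}
\tilde v_i(S)+\tilde v_i(S')\le 8aL+2br+2b,
\end{equation}
because she values each of the two bundles at most $4aL+br+3b/2$.
The item $e$ contributes $c-t$ to this sum in both cases, and the items of $Z$ contribute $2ar+|z-r|\le(a+b)r$. Hence
\begin{equation}\label{eq:sum2}
\tilde v_i(S)+\tilde v_i(S')\le 8aL+(a+b)r+c-t+\tilde u_i(S)+\tilde u_i(S').
\end{equation}

Suppose first that $d\le t$. By~\eqref{eq:four}, $\tilde u_1(S)+\tilde u_1(S')=2t$.
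Since $t\le c<b$, inequality~\eqref{eq:sum2} gives~\eqref{eq:sum} for agent $1$.

Suppose now that $d\geq t+1$. In both Case I and Case II, $\Delta=(a+b)s\pm c$ with $s$ an integer. Therefore
\[
|\Delta|\geq\min\{c,\;a+b-c\}>a.
\]
Moreover, $|s|\le1$, since otherwise $|\Delta|\geq2(a+b)-c>b$.
By EFX, the better bundle contains no item whose removal lowers its value for the envious agent by only $a$.

The bundle $S$ contains an item of $X$, and $S'$ contains an item of $Y$. As $d\ge t+1$, removing either item leaves $\tilde u_2$ unchanged.
So the envious agent is agent $1$.
Removing an item of $Y$ from $S$, or an item of $X$ from $S'$, leaves $\tilde u_1$ unchanged.
The better bundle has no such item, so $y=0$ or $x=4L$.
Since $|x+y-4L|\le|s|+r\le r+1$, either alternative gives $d\geq4L-r-1$.
By~\eqref{eq:four},
\[
\tilde u_2(S)+\tilde u_2(S')=4L-d+t\le r+1+t.
\]
The right-hand side of~\eqref{eq:sum2} for agent $2$ is then at most $8aL+2br+c+1$, which gives~\eqref{eq:sum}. \qed

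\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:two}:}
Take $r=0$, and use the allocation $\cA$ and Lemma~\ref{lem:two}. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:query}:}
Take $r\geq1$ and $L=\lfloor2b(r+1)\rfloor+1$, so that $m=\Theta(r)$.
By Lemma~\ref{lem:two}, $\cA$ has no lossless completion.

For an $r$-element set $Q\subseteq Z$ other than $A_1\cap Z$ and $A_2\cap Z$, define
\[
v_1^Q(S)=v_1(S)+\ind{S\cap Z=Q}.
\]
The function $\max\{|S\cap Z|-r,0\}+\ind{S\cap Z=Q}$ has marginals in $\{0,1\}$, so $v_1^Q$ is a $D$-valuation.
The values of $A_1$ and $A_2$ are unchanged.

Under $(v_1^Q,v_2)$, the allocation $\cA$ has a lossless completion.
Indeed, choose the split in~\eqref{eq:split} with $T'\cap Z=Q$, and give $T'$ to agent $1$ and $T$ to agent $2$.
Agent $2$ gets $V+c>V$ and does not envy.
Agent $1$ gets $V+1>V+c-a=v_1(A_1)$, and she values each proper subset of $T$ at most $V+c-a$.

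A value query distinguishes $v_1$ from $v_1^Q$ for at most one $Q$.
Suppose that an algorithm makes at most $K$ queries, and choose $Q$ uniformly at random.
With the same random bits, its runs on $(v_1,v_2)$ and $(v_1^Q,v_2)$ differ with probability at most $K/(\binom{2r}{r}-2)$.
This probability must be at least $1/3$, so $K=2^{\Omega(m)}$. \qed

\section{Lower Bounds for Many Agents}\label{sec:many}
We now allow items to remain unallocated, and ask how many are needed to avoid a loss.

\begin{theorem}\label{thm:many}
Let $D$ be a domain that is not consecutive, and let $n\geq10$.
There are an instance with $n$ $D$-valuations, an EFX allocation $\cA$, and an agent $0$, such that every EFX allocation $\cB$ with $v_0(B_0)\geq v_0(A_0)$ leaves at least $\lfloor(n-6)/4\rfloor$ items unallocated.
\end{theorem}

For comparison, we recall the upper bound of \citet{CKMS21}: under monotone valuations, every EFX allocation is dominated by an EFX allocation with at most $n-1$ unallocated items.
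To see this, suppose that there are $n$ unallocated items, and use a different item $g_j$ for each bundle $A_j$ in Algorithm~\ref{alg:main}.
If no addition is possible, the sets $S_j\subsetneq A_j+g_j$ are disjoint. Every agent $\pi(j)$ on the cycle can then take $S_j$, and strictly gains.

\subsection{Domains Containing Zero}
If $0\in D$, the example in the introduction extends to a tight bound.

\begin{theorem}\label{thm:zero}
Let $D$ contain $0$ and at least two positive numbers.
\begin{itemize}
    \item[(a)] For every $n\geq2$, some instance with $n$ $D$-valuations has an envy-free allocation $\cA$ such that every EFX allocation dominating $\cA$ leaves at least $n-1$ items unallocated.
    \item[(b)] For every $n\geq3$, some instance with $n$ $D$-valuations has an envy-free allocation $\cA$ and an agent $0$ such that every EFX allocation $\cB$ with $v_0(B_0)\ge v_0(A_0)$ leaves at least $n-2$ items unallocated.
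\end{itemize}
\end{theorem}
\begin{proof}
We have $0<c<b$ in $D$. We begin with (b), and put $q=n-1$.
The agents are $0$ and $1,\dots,q$, where the latter form a cycle and $i^+$ denotes the successor of $i$.
Each agent $i$, including $0$, holds $A_i=\{p_i,p_i'\}$, and a set $P$ of $q-1$ further items is unallocated.
Let $v_0(S)=c\cdot\ind{A_0\subseteq S}$, and for $1\le i\le q$ let
\[
v_i(S)=c\cdot\ind{A_i\subseteq S}+c\cdot\ind{p_0'\in S}+b\cdot\ind{S\cap\{p_{i^+},p_0\}\neq\emptyset\text{ and }S\cap P\neq\emptyset}.
\]
The three terms depend on disjoint sets of items, so the marginals lie in $\{0,c,b\}$.
The allocation $\cA$ is envy-free and gives every agent $c$.

Let $\cB$ be EFX with $v_0(B_0)\geq c$. Then $A_0\subseteq B_0$.
Every agent $i\geq1$ values $B_0-p_0$ at least $c$, so $v_i(B_i)\geq c$.
Hence she holds either all of $A_i$, or $p_{i^+}$ together with an item of $P$.
If one agent uses the second option, her successor must use it too, and so on around the cycle. This is impossible, as $|P|<q$.
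Thus $A_i\subseteq B_i$ and $v_i(B_i)=c$ for all $i$.

If $B_{i^+}$ contains an item of $P$, then agent $i$ values $B_{i^+}-p_{i^+}'$ at $b>c$.
If $B_0$ contains one, the same holds for $B_0-p_0'$.
Both contradict EFX, so all of $P$ is unallocated.

For (a), put $q=n$, and delete agent $0$ and her two items.
The inequalities $v_i(B_i)\geq c$ now follow from domination, and the rest of the argument is unchanged.
\end{proof}

\subsection{The Construction for Positive Domains}
Theorem~\ref{thm:zero} proves Theorem~\ref{thm:many} when $0\in D$, so assume that $a>0$.
Now every item is useful to every agent, and an envious agent can be compensated with extra items.
We arrange for one such compensation to require another, all the way around a long cycle.

Let $q=\lfloor(n-2)/4\rfloor$, and let $h$ be a sufficiently large integer.
Throughout, $O(1)$ denotes a quantity bounded in terms of $a$ and $n$ only, independently of $h$.

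\subsubsection{Agents and Items}
The agents are $0,1,\dots,n-1$.
Agents $1,\dots,4q$ are the \emph{cycle agents}, and $i^+$ is the successor of $i$ on this cycle.
Agent $0$ and agents $4q+1,\dots,n-1$ are the \emph{anchors}. There is at least one anchor besides $0$.

Every agent $i$ has her own \emph{block} $A_i$ of $\ell_i$ items, where
\[
\ell_i=\begin{cases}
5h+2 & \text{if } i=0,\\
5h & \text{if $i$ is a cycle agent and } i\equiv1\text{ or }2 \pmod 4,\\
5h+1 & \text{otherwise.}
\end{cases}
\]
For a cycle agent $i$, we have $\ell_{i^+}=\ell_i$ if $i$ is odd, and $|\ell_{i^+}-\ell_i|=1$ if $i$ is even.
The blocks form the allocation $\cA$. A set $P$ of $q-1=\lfloor(n-6)/4\rfloor$ further items is unallocated.

For a bundle $S$ and an agent $j$, let
\[
\mu_j(S)=|A_j\setminus S|,\qquad \sigma_j(S)=|S|-\ell_j.
\]
Note that $\sigma_j(S)\geq-\mu_j(S)$.
Let $\psi_j(S)=1$ if $\sigma_j(S)\geq1$, or if $\sigma_j(S)=0$ and $S\cap P\neq\emptyset$. Otherwise, let $\psi_j(S)=0$.
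The function $\psi_j$ is monotone.

\subsubsection{Valuations}
Let $\gamma=c-a$ in Case I and $\gamma=0$ in Case II. In both cases,
\begin{equation}\label{eq:gamma}
\lceil a\rceil+\gamma=c,\qquad\text{and neither $a-\gamma$ nor $-a-\gamma$ is an integer.}
\end{equation}
Agent $i$ \emph{watches} a set $W_i$ of other agents. It consists of all the anchors $j$ with $\ell_j>\ell_i$, together with $i^+$ if $i$ is a cycle agent.
Thus $W_0=\emptyset$, $W_j=\{0\}$ for every other anchor $j$, and $0\in W_i$ for all $i\ne0$.
For $j\in W_i$, define
\[
\varphi_{ij}(S)=\begin{cases}
h+\lfloor b+a(\ell_i-\ell_j)\rfloor+\sigma_j(S) & \text{if $j$ is an anchor,}\\
h+\lceil a\rceil+\sigma_j(S) & \text{if $j=i^+$ and $i$ is odd,}\\
h+\lfloor a(\ell_i-\ell_j)-\gamma\rfloor+\psi_j(S) & \text{if $j=i^+$ and $i$ is even.}
\end{cases}
\]
The valuations are given by
\begin{align*}
u_i(S)&=\max\Bigl\{0,\;\; h-\mu_i(S),\;\; \max_{j\in W_i}\min\{2h-\mu_j(S),\,\varphi_{ij}(S)\}\Bigr\},\\
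v_i(S)&=a|S|+u_i(S)+\gamma\cdot\ind{\text{$i$ is a cycle agent and }|S\cap A_{i^+}|\geq3h},
\end{align*}
where the inner maximum is omitted for $i=0$.

\begin{lemma}\label{lem:valid}
Every $v_i$ is a $D$-valuation.
\end{lemma}
\begin{proof}
Every expression inside $u_i$ is integer-valued and increases by $0$ or $1$ when an item is added.
Minima and maxima preserve this property, and $u_i(\emptyset)=0$.
This proves the lemma in Case II.

In Case I, it remains to check that $u_i$ does not change when the indicator does, since the marginal value is then $a+\gamma=c$.
Suppose that $|S\cap A_{i^+}|=3h-1$ and an item of $A_{i^+}$ is added.
The term $h-\mu_i$ is unchanged.
The term for $j=i^+$ is at most $0$ before and after the addition, as $\mu_{i^+}\geq2h$.
For an anchor $j$, we have $\sigma_j\geq3h-1-\mu_j$, so $\varphi_{ij}\geq4h-\mu_j-O(1)\geq2h-\mu_j$.
Hence the term for $j$ equals $2h-\mu_j$, which is also unchanged.
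\end{proof}

Let $V_i=v_i(A_i)=a\ell_i+h$.
We say that $S$ is \emph{near} $A_j$ if $\mu_j(S)<2h$ and $S$ contains fewer than $2h$ items of every other block.

\begin{lemma}\label{lem:near}
Let $S$ be near $A_j$.
\begin{enumerate}
    \item If $\mu_j(S)\le h$, then $v_j(S)-V_j=a\sigma_j(S)-\mu_j(S)$.
    \item If $j\notin W_i+i$, then $v_i(S)=a|S|$.
    \item If $j\in W_i$ and $\varphi_{ij}(S)\geq0$, then
    \begin{equation}\label{eq:watch}
    v_i(S)-V_i\le\begin{cases}
    b-\theta_{ij}+b\,\sigma_j(S) & \text{if $j$ is an anchor,}\\
    c+b\,\sigma_j(S) & \text{if $j=i^+$ and $i$ is odd,}\\
    -\lambda_i+a\,\sigma_j(S)+\psi_j(S) & \text{if $j=i^+$ and $i$ is even,}
    \end{cases}
    \end{equation}
    with equality if $\varphi_{ij}(S)\le2h-\mu_j(S)$.
    Here $\lambda_i\in(0,1)$ and $\theta_{ij}\in[0,1)$ do not depend on $S$, and $\theta_{ij}=0$ if $\ell_j=\ell_i+1$.
\end{enumerate}
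\end{lemma}
\begin{proof}
For $j'\neq j$, we have $\mu_{j'}(S)>3h$, so all the terms of $u_i$ that belong to other blocks are negative.
The indicator in $v_i(S)$ is $1$ exactly when $j=i^+$.
The formulas follow by substitution, where $\theta_{ij}$ is the fractional part of $b+a(\ell_i-\ell_j)$, and $\lambda_i$ is the fractional part of $a(\ell_i-\ell_{i^+})-\gamma$.
The constant $c$ in the second line and the inequality $\lambda_i>0$ come from~\eqref{eq:gamma}.
\end{proof}

We will apply~\eqref{eq:watch} only to sets with $|S|=5h\pm O(1)$, for which $\varphi_{ij}(S)=h\pm O(1)$.
For such sets and large $h$, the inequality holds, and it is an equality whenever $\mu_j(S)=O(1)$.

\subsection{Proof of Theorem~\ref{thm:many}}
We first check that $\cA$ is EFX.
Let $i\neq j$ and $S=A_j-g$ with $g\in A_j$, so that $\sigma_j(S)=-1$ and $\psi_j(S)=0$.
If $j\notin W_i$, then $v_i(S)=a|S|<V_i$.
If $j\in W_i$, the three lines of~\eqref{eq:watch} equal $-\theta_{ij}$, $c-b$ and $-\lambda_i-a$, none of which is positive.

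Now let $\cB$ be any EFX allocation with $v_0(B_0)\geq V_0$. We show in four steps that it allocates no item of $P$.

\paragraph{Step 1: every bundle is near a block.}
For every $i\neq0$ and every $S$, we have $\varphi_{i0}(S)\geq h-\mu_0(S)-O(1)$, and hence $v_i(S)\geq v_0(S)-O(1)$.
Since the marginal values are at most $b$, EFX gives
\begin{equation}\label{eq:rough}
v_i(B_i)\geq v_i(B_0)-b\geq(5a+1)h-O(1)\qquad\text{for all }i.
\end{equation}
On the other hand, $u_i(S)\le h+O(1)$ whenever $|S|\le5h$.
As $a>0$, inequality~\eqref{eq:rough} forces $|B_i|\geq5h-O(1)$ for all $i$.
There are $5hn+O(1)$ items in total, so $|B_i|=5h\pm O(1)$ for all $i$.
Using~\eqref{eq:rough} again, we get
\begin{equation}\label{eq:bonus}
u_i(B_i)\geq h-O(1)>0.
\end{equation}
Therefore each agent $i$ has some $\rho(i)\in W_i+i$ with $\mu_{\rho(i)}(B_i)<2h$.
Two disjoint bundles cannot both miss fewer than $2h$ items of the same block. Thus $\rho$ is a permutation of the agents, and $B_i$ is near $A_{\rho(i)}$.

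Since $W_0=\emptyset$, we have $\rho(0)=0$, and then $\rho(j)=j$ for every anchor $j$.
Each cycle agent consequently has $\rho(i)\in\{i,i^+\}$.
As $\rho$ is a permutation, either it fixes all the cycle agents or it shifts all of them.

Write $x_i=\sigma_{\rho(i)}(B_i)$ for the number of extra items of agent $i$. Counting the items gives
\begin{equation}\label{eq:count}
\sum_{i}x_i\le|P|=q-1.
\end{equation}
If $\rho(i)=i$, then~\eqref{eq:bonus} gives $\mu_i(B_i)=O(1)$.
In this case, \eqref{eq:watch} is an equality for each set $B_i-g$ and each agent who watches $i$, and
\begin{equation}\label{eq:own}
v_i(B_i)-V_i=ax_i-\mu_i(B_i)\le ax_i.
\end{equation}

\paragraph{Step 2: $\cB$ dominates $\cA$.}
Let $j$ be an anchor, and let $i$ be an agent with $\ell_i=\ell_j-1$.
For any $g\in B_j$, EFX and the first line of~\eqref{eq:watch} give
\begin{equation}\label{eq:anchor}
v_i(B_i)-V_i\geq v_i(B_j-g)-V_i=b+b(x_j-1)=bx_j.
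\end{equation}
By assumption and~\eqref{eq:own}, $x_0\geq0$.
So~\eqref{eq:anchor} gives $v_i(B_i)\geq V_i$ for all the agents with $\ell_i=5h+1$.
These include an anchor $j\neq0$, who has $x_j\geq0$ by~\eqref{eq:own}.
Applying~\eqref{eq:anchor} to this anchor gives $v_i(B_i)\geq V_i$ for all the agents with $\ell_i=5h$.

\paragraph{Step 3: the cycle is not shifted.}
Suppose that $\rho(i)=i^+$ for all the cycle agents.
For odd $i$, Step 2 and~\eqref{eq:watch} give $c+bx_i\geq0$. Since $c<b$ and $x_i$ is an integer, $x_i\geq0$.
For even $i$, they give
\[
-\lambda_i+ax_i+\psi_{i^+}(B_i)\geq0.
\]
Since $\lambda_i>0$, either $x_i\geq1$, or $x_i=0$ and $B_i$ contains an item of $P$.
The anchors also have $x_j\geq0$, by Step 2 and~\eqref{eq:own}.
Hence~\eqref{eq:count} shows that at most $q-1$ agents have $x_i\geq1$.
At most $q-1$ agents hold an item of $P$.
However, there are $2q$ even cycle agents, which is a contradiction.

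\paragraph{Step 4: no item of $P$ is allocated.}
We now know that $\rho$ is the identity. By Step 2 and~\eqref{eq:own}, every $x_i$ is nonnegative, and $x_i=0$ implies $B_i=A_i$.
Suppose that some agent $j$ holds an item of $P$, so that $x_j\geq1$.

If $j$ is an anchor, then $2q$ cycle agents have $\ell_i=\ell_j-1$.
By~\eqref{eq:anchor} and~\eqref{eq:own}, each of them has $x_i\geq1$, which contradicts~\eqref{eq:count}.

Hence $j$ is a cycle agent. The following two implications hold for the cycle agents $i$.
\begin{itemize}
    \item \emph{If $i$ is odd and $x_{i^+}\geq1$, then $x_i\geq2$.}
    Indeed, EFX and the second line of~\eqref{eq:watch} give
    \[
    ax_i\geq v_i(B_i)-V_i\geq c+b(x_{i^+}-1)\geq c>a.
    \]
    \item \emph{If $i$ is even, and either $x_{i^+}\geq2$ or $B_{i^+}$ contains an item of $P$, then $x_i\geq1$.}
    In both situations $x_{i^+}\geq1$, and deleting an item of $A_{i^+}$ from $B_{i^+}$ leaves a set with $\psi_{i^+}=1$.
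    EFX and the third line of~\eqref{eq:watch} give
    \[
    ax_i\geq v_i(B_i)-V_i\geq-\lambda_i+a(x_{i^+}-1)+1>0.
    \]
\end{itemize}
One of these implications applies with $i^+=j$, and the conclusion of each lets us apply the other to the preceding agent.
Going backward around the cycle, we obtain $x_i\geq1$ for all $4q$ cycle agents.
This again contradicts~\eqref{eq:count}.

Therefore all the $\lfloor(n-6)/4\rfloor$ items of $P$ are unallocated in $\cB$. \qed

\medskip
This also completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}
We determined the sets of marginal values for which every partial EFX allocation can be completed without loss.
The guarantee for binary valuations extends to two consecutive multiples of a common unit, and to no other domain.
For every other domain, the last item can cost one of two agents a constant fraction of her value, and protecting one of $n$ agents can leave $\Omega(n)$ items unallocated.
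We leave open whether complete EFX allocations always exist for domains such as $\{0,1,2\}$ and $\{1,3\}$.
An algorithm that reaches them from every partial EFX allocation would have to be allowed to hurt any given agent.

\end{document}
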